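\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bfx}{{\bf x}}
\newcommand{\bfv}{{\bf v}}
\newcommand{\bgm}{\boldsymbol{\gamma}}
\newcommand{\bbta}{\boldsymbol{\beta}}
\newcommand{\bta}{\boldsymbol{\theta}}
\newcommand{\Rg}{R_{\bgm}}
\newcommand{\pg}{p_{\bgm}}
\newcommand{\Dn}{\mathcal{D}^n}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}

\title{\bf Predictive Accuracy of Targeted Random Projection: A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Mukhopadhyay and Dunson, which asserts that the posterior based on a targeted random projection contracts around the true predictive density. The theorem cannot be proved at full strength, because it is false. We give two logistic regression examples that satisfy its hypotheses, but in which the whole compressed model stays away from the truth. We then prove a corrected theorem with the original constants. The correction adds an approximation error to the contraction radius, and requires the list of likely screening outcomes to be non-random. The proof is self-contained and rests on three applications of Markov's inequality. It uses no tests, covering numbers, sieves or moment calculations for random matrices, and no growth condition on the link function.
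\end{abstract}

\noindent{\bf Some key words:} Compressed regression; Counterexample; Posterior contraction; Screening.

\noindent{\bf Short title:} Accuracy of Targeted Random Projection

\section{Introduction}

Suppose that a response $y$ is to be predicted from a very long vector $\bfx$ of correlated predictors. Targeted random projection (TARP), due to \citet{MD}, keeps each predictor with a probability determined by its marginal association with $y$. It then fits a Bayesian generalized linear model to a few random linear combinations of the predictors that were kept. Theorem 1 of that paper, which we call MD, asserts that the resulting posterior contracts in Hellinger distance. All references to MD are to the arXiv version of September 2019.

The argument in MD follows \citet{GD}. It verifies the entropy, sieve and prior mass conditions of a theorem of \citet{J07}, which rests on the testing approach of \citet{GGV}. There is a simpler approach based on square roots of likelihood ratios. For fractional posteriors it needs only a prior mass condition \citep{WH,Z,BPY}. For the ordinary posterior, \citet{W}, \citet{Z} and \citet{J14} work with a countable cover of the model and a sum of fractional powers of the prior masses of its cells.

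A separate literature shows that both stages of TARP can introduce bias. Marginal screening can miss an active predictor that is uncorrelated with the response \citep{FL}. Risk bounds for compressed least squares contain an approximation term \citep{MM,THM}, and \citet{PFV} design their projections so as to bring the true coefficient vector close to the row space.

However, no such term appears in the theorem of MD. We show that its hypotheses exclude neither source of bias, so that the stated conclusion fails. We know of no earlier counterexample. We then restore the missing term and give a direct proof. The idea is to clip the linear predictor at a constant level, in the proof only. The clipped likelihood varies slowly, so its value at any point is controlled by its integral over a small cube around that point. This one inequality handles both the numerator and the denominator of the posterior.

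\section{The Method}

The data $\Dn$ consist of $n$ independent copies $(y_i,\bfx_i)$ of $(y,\bfx)$. The vector $\bfx\in\mathbb{R}^{p_n}$ has law $\nu_{\bfx}$, and $|x_j|\le M$ for all $j$. For $h\in\mathbb{R}$, let
\[
g_h(y)=\exp\{y\,a(h)+b(h)+c(y)\}
\]
be a non-degenerate probability density with respect to $\nu_y$, where $a$ and $b$ are continuously differentiable and $a'$ never vanishes. The dispersion is known, as in MD, and is absorbed into $a,b,c$. The true conditional density is $f_0(y|\bfx)=g_{\bfx'\bbta_0}(y)$, with $\sum_j|\beta_{0,j}|<K$.

\vskip5pt
\noindent{\bf Projection matrix.} Let $r_j$ be a marginal utility of $x_j$, by default its sample correlation with $y$. Fix $\delta>0$ and put $q_j=|r_j|^\delta/\max_l|r_l|^\delta$. (An undefined correlation is set to $0$, and $q_j\equiv1$ if all utilities vanish.) Given the data, draw independent $\gamma_j\sim\mathrm{Bernoulli}(q_j)$, and let $\pg=\sum_j\gamma_j$. Independently of $(\Dn,\bgm)$, draw an $m_n\times p_n$ matrix $R^*$ whose i.i.d.\ entries equal $\pm(2\psi)^{-1/2}$ with probability $\psi$ each, and $0$ otherwise. The projection is
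\[
\Rg=R^*\,\mathrm{diag}(\bgm).
\]

\noindent{\bf Prior and posterior.} A matrix $R$ defines the compressed model $f_{R,\bta}(y|\bfx)=g_{\bta'R\bfx}(y)$. The prior $\pi$ on $\bta\in\mathbb{R}^{m_n}$ is $N({\bf 0},\sigma_\theta^2I)$, and $\pi(\cdot\,|\,\Dn,R)$ is the posterior. The probability $P$ refers to $(\Dn,\bgm,R^*)$. The family $\{g_h\}$ and the constants $M,K,\delta,\psi,\sigma_\theta$ do not depend on $n$.

\section{Theory on Predictive Accuracy}

{\it Measures of closeness:} We use the Hellinger distance $d$ and the $\chi^2$ divergence $d_1$, given by
\[
d(f,f_0)^2=\iint\big(\sqrt f-\sqrt{f_0}\big)^2d\nu_y\,d\nu_{\bfx},\qquad
d_1(f,f_0)=\iint\frac{f_0^2}{f}\,d\nu_y\,d\nu_{\bfx}-1 .
\]

\subsection{The Original Statement}

Let $0<\eps_n<1$, and let $n\eps_n^2$, $m_n$ and $p_n$ tend to infinity. MD make the following assumptions.

\vskip5pt
\noindent{\bf Assumption (A1)} At each data point, $p_n^{-1}\sum_jx_j^2|r_j|^\delta$ converges to a positive constant.

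\vskip5pt
\noindent{\bf Assumption (A2)} For an increasing integer sequence $k_n$, let $\mathcal{M}_l$ list the $p_n^{k_n}$ most probable vectors $\bgm$ with $\pg=l$, or all of them if there are fewer. Almost surely, the screening step gives probability at most $e^{-n\eps_n^2/4}$ to the complement of $\bigcup_{l=1}^{p_n}\mathcal{M}_l$.

\vskip5pt
\noindent They also require each of
\[
\text{(i) } m_n|\log\eps_n^2|,\qquad \text{(ii) } k_n\log p_n,\qquad
\text{(iii) } m_n\log\Big\{1+D\Big(\sigma_\theta\sqrt{6n\eps_n^2p_nm_n^2}\Big)\Big\}
\]
to be less than $n\eps_n^2/4$ for large $n$. Here $D(s)=s\,\sup_{|h|\le s}|a'(h)|\,\sup_{|h|\le s}|b'(h)/a'(h)|$. This is the form used in their proof; their statement has $a'/b'$ and suprema over $h\le s$. Everything below holds for either form. Theorem 1 of MD claims that, under these hypotheses and for large $n$,
\begin{equation}\label{claim}
P\Big[\pi\{d(f,f_0)>4\eps_n\,|\,\Dn,\Rg\}>2e^{-n\eps_n^2/4}\Big]\le2e^{-n\eps_n^2/5}.
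\end{equation}

\begin{theorem}\label{thm:false}
There are logistic regression models with standardized $\pm1$ predictors, screened by sample correlation, that satisfy (A1), (A2) and (i)--(iii) with $\eps_n=n^{-1/4}$, and for which
\[
P\Big\{\inf_{\bta}d(f_{\Rg,\bta},f_0)\ge c_0\Big\}\to1
\]
for a constant $c_0>0$. Hence the left side of (\ref{claim}) tends to one. This can happen even when there is a single active predictor and it is kept with probability tending to one.
\end{theorem}

\begin{remark}
The faulty step in MD is the verification of the prior mass condition, their condition (c). They bound from below the prior probability that $\bta'\Rg\bfx$ is close to $\bfx'\bbta_0$ for one fixed $\bfx$. The condition needs the same $\bta$ to work on average over $\bfx$, and there may be no such $\bta$. Remark \ref{rm:readings} shows that (\ref{claim}) also fails if the posterior is allowed to update $(\bgm,R^*)$, or if $d$ is computed on the observed design.
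\end{remark}

\subsection{The Corrected Statement}

Fix any constant $K_0\ge MK$. Define the \emph{approximation error} $\Delta_n(R)$ as the least $\eta\ge0$ for which some $\bta^*$ satisfies
\begin{equation}\label{approx}
d_1(f_{R,\bta^*},f_0)\le\eta^2,\qquad \|\bta^*\|^2\le\sigma_\theta^2\,n\eta^2,\qquad
|\bta^{*\prime}R\bfx|\le K_0\quad\nu_{\bfx}\text{-a.e.}
\end{equation}
Put $\Delta_n(R)=\infty$ if there is no such $\eta$. A finite infimum is attained, by compactness and Fatou's lemma. We drop (A1) and use the following form of (A2).

\vskip5pt
\noindent{\bf Assumption (A2$'$)} There is a non-random set $\mathcal{G}_n\subset\{0,1\}^{p_n}$ such that $|\mathcal{G}_n|\le e^{n\eps_n^2/2}$ and $P(\bgm\notin\mathcal{G}_n)\le e^{-n\eps_n^2/4}$.

\begin{theorem}\label{thm:main}
Let $0<\eps_n<1$, let (A2$'$) hold, and suppose that
\begin{equation}\label{growth}
m_n\log(np_n)\le n\eps_n^2 .
\end{equation}
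Then, for all $n$ beyond a threshold depending only on $\{g_h\}$, $M$, $K_0$, $\psi$ and $\sigma_\theta$,
\[
P\Big[\pi\big\{d(f,f_0)>4\max\{\eps_n,\Delta_n(\Rg)\}\,\big|\,\Dn,\Rg\big\}>e^{-n\eps_n^2/4}\Big]\le2e^{-n\eps_n^2/4}.
\]
\end{theorem}

\begin{remark}
Conditions (i) and (iii) imply (\ref{growth}) for large $n$. Indeed, $a'\neq0$ and the mean $-b'/a'$ is strictly monotone, so $D(s)/s$ is bounded away from zero for $s\ge1$. As $m_n\to\infty$, condition (iii) gives $m_n\log(n\eps_n^2p_n)<n\eps_n^2/2$, and we add (i). Condition (\ref{growth}) can be much weaker. In Poisson regression, for example, (iii) forces $m_n^4p_n=O(n\eps_n^2)$, and hence $p_n=o(n)$.
\end{remark}

\begin{remark}\label{rm:list}
The proof in MD treats $\bigcup_l\mathcal{M}_l$ as non-random, since it builds a sieve from this list. With that reading, (A2) and (ii) imply (A2$'$), because the list has at most $p_n^{k_n+1}\le p_n^{2k_n}$ elements. Assumption (A2$'$) also holds for any data-dependent rule that keeps at most $n\eps_n^2/\{2\log(p_n+1)\}$ predictors. If the utilities are non-random or come from an independent sample, no assumption on the screening is needed: condition on $\bgm$ and take $\mathcal{G}_n=\{\bgm\}$.
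\end{remark}

The next result describes a setting in which the radius is the original $4\eps_n$ with probability tending to one. It is not used in the proofs of the theorems.

\begin{result}\label{res:rank}
There is $c_1>0$, depending only on $\psi$, with the following property. Suppose that $\bgm$ keeps every active predictor, and that $\mathrm{diag}(\bgm)\bfx$ lies $\nu_{\bfx}$-a.e.\ in a subspace of dimension at most $c_1m_n$. Then, given $(\Dn,\bgm)$, we have $\Delta_n(\Rg)\le2K/(\sigma_\theta\sqrt{nm_n})$ with probability at least $1-2e^{-c_1m_n}$.
\end{result}

\subsection{Discussion of Results}

Theorem \ref{thm:main} falls short of the original claim in two respects. First, the radius contains $\Delta_n$. This term cannot be removed, since the examples of Theorem \ref{thm:false} also satisfy (A2$'$). Second, the list in (A2$'$) is non-random. We claim nothing for lists that depend on the data without restriction. In the other direction, (A1) is not needed, the growth conditions are weaker, and the probability bounds are slightly sharper.

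The tools of the proof are classical. Clipping uses the monotone likelihood ratio property \citep{KR}, and the bound for a shifted cube is a case of the Gaussian shift inequality of \citet{KLL}. The negative moment in the denominator is used as in \citet{J14}. The weight $\exp\{\|\bta\|^2/(4\sigma_\theta^2)\}$, which replaces the sieve, is a continuous analogue of the sum of square roots of prior masses in \citet{W}; see also \citet[Remark 9]{J14}. \citet{GP} use clipping as part of the model. \citet{BC} obtain Hellinger bounds that do not depend on the link, for a robust non-Bayesian estimator.

\section{Appendix}

We prove Theorem \ref{thm:main} first, and then Theorem \ref{thm:false} and Result \ref{res:rank}. Write $m=m_n$, $p=p_n$ and $\sigma=\sigma_\theta$. The letter $C$ denotes constants that depend only on the quantities listed in Theorem \ref{thm:main}.

\subsection{Two Useful Lemmas}

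Let $H(u,h)^2=\int(\sqrt{g_u}-\sqrt{g_h})^2d\nu_y$. Given a level $A$, let $\bar h$ be the point of $[-A,A]$ nearest to $h$.

\begin{lemma}\label{lm:clip}
There is a constant $A\ge K_0+1$ such that, for all $|u|\le K_0$ and $h\in\mathbb{R}$,
\[
\int g_h\sqrt{g_u/g_{\bar h}}\;d\nu_y\le1-\tfrac38H(u,h)^2 .
\]
\end{lemma}

\begin{proof}
If $|h|\le A$, the integral equals $1-H(u,h)^2/2$. We treat $h>A$; the case $h<-A$ is symmetric. Whenever $u<A<h$, the functions $\sqrt{g_u/g_A}$ and $g_h/g_A$ are monotone in $y$ in opposite directions. Chebyshev's association inequality under the density $g_A$ therefore gives, for $0<s\le1$,
\begin{equation}\label{cheb}
\int\sqrt{g_u/g_A}\,(g_h/g_A)^s\,g_A\,d\nu_y\le\int\sqrt{g_ug_A}\,d\nu_y=1-\tfrac12H(u,A)^2 .
\end{equation}
Taking $s=1/2$ shows that $H(u,h)$ increases to a positive limit $H(u,\infty)$ as $h\uparrow\infty$. The limit is continuous in $u$, because $|H(u,h)-H(\tilde u,h)|\le H(u,\tilde u)$, which tends to zero as $\tilde u\to u$ by Scheff\'e's lemma. By Dini's theorem we can thus fix $A$ with $H(u,A)^2\ge\frac34H(u,\infty)^2$ for all $|u|\le K_0$. Now take $s=1$ in (\ref{cheb}).
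\end{proof}

Fix this $A$. For a possible value $R$ of $\Rg$, put $h_i=\bta'R\bfx_i$ and define the likelihood ratio and its clipped version by
\[
L(\bta)=\prod_{i=1}^n\frac{g_{h_i}(y_i)}{f_0(y_i|\bfx_i)},\qquad
\bar L(\bta)=\prod_{i=1}^n\frac{g_{\bar h_i}(y_i)}{f_0(y_i|\bfx_i)} .
\]
Let $Q=[-1/(np),1/(np)]^m$. The entries of $R$ and $\bfx$ are bounded, so
\begin{equation}\label{small}
|\bfv'R\bfx|\le Cm/n\qquad\text{for all }\bfv\in Q .
\end{equation}

\begin{lemma}\label{lm:cube}
There is an event $\mathcal{Y}_n$ of probability at least $1-e^{-n}$ on which, for all $R$ and $\bta$,
\[
\bar L(\bta)\le\Lambda\,e^{\|\bta\|^2/(2\sigma^2)}\int_{\bta+Q}\bar L\,d\pi,\qquad\text{where }\Lambda=(Cnp)^m .
\]
\end{lemma}

\begin{proof}
Choose $s>0$ so small that, for every $|u|\le K_0$, we can write $a(u)\pm s=a(u_\pm)$ with $|u_\pm|\le K_0+1$. Then $\int e^{\pm sy}g_u\,d\nu_y=e^{b(u)-b(u_\pm)}\le C$, so $Ee^{s|y|}\le C$. By Chernoff's bound, $\mathcal{Y}_n=\{\sum_i|y_i|\le Cn\}$ has the required probability for a large enough $C$.

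The map $h\mapsto\log g_{\bar h}(y)$ is Lipschitz with constant $C(1+|y|)$. On $\mathcal{Y}_n$, (\ref{small}) therefore gives $\bar L\ge e^{-Cm}\bar L(\bta)$ throughout $\bta+Q$. Finally, since $Q=-Q$,
\[
e^{\|\bta\|^2/(2\sigma^2)}\,\pi(\bta+Q)=\int_Q\cosh(\bta'\bfv/\sigma^2)\,d\pi(\bfv)\ge\pi(Q)\ge(Cnp)^{-m}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
First let $R$ be non-random. Put $\eps=\max\{\eps_n,\Delta_n(R)\}$, $t=n\eps^2$ and $B=\{\bta:d(f_{R,\bta},f_0)>4\eps\}$. We may assume that $\eps<\infty$, as otherwise $B$ is empty. Take $\bta^*$ satisfying (\ref{approx}) with $\eta=\eps$.

\vskip5pt
\noindent{\it Three expectations.} Let
\[
\bar Z=\int\bar L\,d\pi,\qquad J=\int_BL\,\bar L^{-1/2}\,e^{\|\bta\|^2/(4\sigma^2)}\,d\pi .
\]
For $\bta\in B$, independence and Lemma \ref{lm:clip} give $E(L\bar L^{-1/2})\le\{1-\frac38d(f_{R,\bta},f_0)^2\}^n\le e^{-6t}$. Also $\int e^{\|\bta\|^2/(4\sigma^2)}d\pi=2^{m/2}$. Hence
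\[
E\bar Z=1,\qquad EJ\le2^{m/2}e^{-6t},\qquad E\{1/L(\bta^*)\}=\{1+d_1(f_{R,\bta^*},f_0)\}^n\le e^t .
\]
By Markov's inequality, outside an event of probability at most $3e^{-t}\le3e^{-n\eps_n^2}$,
\begin{equation}\label{good}
\bar Z\le e^t,\qquad J\le2^{m/2}e^{-5t},\qquad L(\bta^*)\ge e^{-2t}.
\end{equation}

\noindent{\it Bounding the posterior.} Suppose that (\ref{good}) and $\mathcal{Y}_n$ hold. Write $L=L\bar L^{-1/2}\cdot\bar L^{1/2}$ and apply Lemma \ref{lm:cube} to the last factor. This gives
\[
\int_BL\,d\pi\le(\Lambda\bar Z)^{1/2}J\le\Lambda^{1/2}\,2^{m/2}e^{-9t/2}.
\]
By (\ref{growth}), $m/n\le1/\log n$. So for large $n$, (\ref{approx}) and (\ref{small}) show that almost surely $L=\bar L$ on $\bta^*+Q$. Lemma \ref{lm:cube} at $\bta^*$ now gives
\[
\int L\,d\pi\ge\Lambda^{-1}e^{-t/2}L(\bta^*)\ge\Lambda^{-1}e^{-5t/2}.
\]
By (\ref{growth}) again, $\Lambda\le C^me^t$ and $m\le t/\log n$. Thus, for large $n$,
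\[
\pi(B\,|\,\Dn,R)\le\Lambda^{3/2}\,2^{m/2}e^{-2t}\le C^me^{-t/2}\le e^{-t/4}\le e^{-n\eps_n^2/4}.
\]

\noindent{\it Allowing for screening.} Condition on $R^*$, which is independent of the data. Apply the above to each matrix $R^*\mathrm{diag}(\bgm)$ with $\bgm\in\mathcal{G}_n$. The probability in the theorem is then at most
\[
P(\bgm\notin\mathcal{G}_n)+e^{-n}+3|\mathcal{G}_n|e^{-n\eps_n^2}\le e^{-n\eps_n^2/4}+4e^{-n\eps_n^2/2}.
\]
Since $n\eps_n^2\ge\log n$, this is at most $2e^{-n\eps_n^2/4}$ for $n\ge256$.
\end{proof}

\begin{remark}
The same proof gives the radius $4\eps_n$ for every $R$ that does satisfy the prior mass condition of MD. That condition is $\pi(N)\ge e^{-t/4}$, where $t=n\eps_n^2$ and $N=\{\bta:d_1(f_{R,\bta},f_0)\le\eps_n^2/4\}$. Under it, Jensen's inequality gives $E(\int L\,d\pi)^{-1}\le\pi(N)^{-1}\sup_NE(1/L)\le e^{t/2}$. Using this as the third expectation bounds the denominator below by $e^{-3t/2}$, which is more than enough.
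\end{remark}

\subsection{Proof of Theorem \ref{thm:false}}

\begin{proof}
Code the binary response as $y\in\{1,2\}$, so that $a(h)=h$ and $b(h)=-h-\log(1+e^h)$. Then $1<|b'|<2$, and $D(s)\le2s$ for either form of $D$. Take
\[
\eps_n=n^{-1/4},\qquad k_n=\lceil n^{1/4}\rceil,\qquad k_n\le p\le\exp(n^{1/5}),\qquad m=\lceil3\log p\rceil .
\]
The quantities in (i)--(iii) are $O(n^{9/20})$ while $n\eps_n^2=\sqrt n$, so these conditions hold. If $p=k_n$, then $\bigcup_l\mathcal{M}_l$ contains every non-zero $\bgm$. As $\max_jq_j=1$, (A2) then holds for every dataset, and (A2$'$) holds too.

Put $S=2y-3\in\{-1,1\}$, whose mean under $g_h$ is $\tanh(h/2)$. Total variation distance is at most $H$, so
\begin{equation}\label{lower}
d(f_{R,\bta},f_0)^2\ge\tfrac14\,E_{\bfx}\big\{\tanh(\bta'R\bfx/2)-\tanh(\bfx'\bbta_0/2)\big\}^2 .
\end{equation}
Let $U,\xi_1,\xi_2,\ldots$ be independent signs with $P(U=1)=1/2$ and $P(\xi_j=1)=3/4$. In both examples, $S$ and the $x_j$ are signs with mean zero. By Hoeffding's inequality and a union bound, $P\{\max_j|r_j-E(Sx_j)|>\eta\}$ is exponentially small in $n$ for each $\eta>0$. In particular, this maximum tends to zero almost surely.

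\vskip5pt
\noindent{\it Example 1: bias from screening.} Let $V=U\xi_1$ and $\bfx=(U,\ldots,U,V)'$. Let the only non-zero coefficients be given by $\beta_{0,1}+\beta_{0,p}=\log(5/3)$ and $\beta_{0,1}-\beta_{0,p}=\log7$. Then
\[
E(S|\bfx)=U/4\ \text{ if }V=U,\qquad E(S|\bfx)=3U/4\ \text{ if }V=-U .
\]
It follows that $E(SU)=3/8$ and $E(SV)=0$. Thus (A1) holds with limit $(3/8)^\delta$, and $q_p\to0$ almost surely.

Except with probability exponentially small in $n$, we have $q_1=\cdots=q_{p-1}=1$. In that case $\bgm$ can only be $(1,\ldots,1,0)'$ or $(1,\ldots,1,1)'$. So for any $p$ in the stated range, including $p\gg n$, (A2) holds almost surely for all large $n$, and (A2$'$) holds for large $n$.

Since $q_p\to0$, we have $P(\gamma_p=0)\to1$. When $\gamma_p=0$, the linear predictor is a multiple of $U$ for every $R^*$ and $\bta$. Hence $\tanh(\bta'\Rg\bfx/2)=\tau U$ for some number $\tau$, and (\ref{lower}) gives
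\begin{equation}\label{gap}
d(f_{\Rg,\bta},f_0)^2\ge\frac14\Big\{\frac34\Big(\tau-\frac14\Big)^2+\frac14\Big(\tau-\frac34\Big)^2\Big\}\ge\frac3{256}.
\end{equation}
This proves the theorem apart from its last sentence.

\vskip5pt
\noindent{\it Example 2: bias from projection.} Let $p=k_n$, $x_j=U\xi_j$ and $\bbta_0=(1,0,\ldots,0)'$. With $\rho=\tanh(1/2)$, we have $E(Sx_1)=\rho$, and $E(Sx_j)=\rho/4$ for $j>1$. So (A1) holds with limit $(\rho/4)^\delta$. With probability tending to one, $\gamma_1=1$ and $\pg\ge5^{-\delta}p$.

Condition on such a $\bgm$, and let $\Pi$ be the orthogonal projector onto the row space of $\Rg$. The retained columns are exchangeable and $\mathrm{tr}\,\Pi\le m$, so $E(\Pi_{11}|\bgm)\le m/\pg\to0$. With probability tending to one, therefore, every vector $\bfv=\Rg'\bta-\bbta_0$ satisfies $\|\bfv\|^2\ge1-\Pi_{11}\ge1/2$.

For such a $\bfv$, write $W=\bfv'\bfx=U\{\mu+\sum_jv_j(\xi_j-\frac12)\}$, where $\mu=\sum_jv_j/2$. The terms $\xi_j-\frac12$ are independent, centred and bounded, so
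\[
E_{\bfx}W^2=\mu^2+\tfrac34\|\bfv\|^2\ge\tfrac38,\qquad E_{\bfx}W^4\le C(\mu^4+\|\bfv\|^4)\le C_1(E_{\bfx}W^2)^2
\]
for an absolute constant $C_1$. The Paley--Zygmund inequality gives $\nu_{\bfx}(|W|\ge1/2)\ge1/(9C_1)$. On this set the difference in (\ref{lower}) is at least $\tanh(3/4)-\tanh(1/2)$ in absolute value. So $d(f_{\Rg,\bta},f_0)$ exceeds a positive absolute constant for all $\bta$.
\end{proof}

\begin{remark}\label{rm:readings}
Example 1 also refutes the other natural readings of (\ref{claim}). With population correlations as utilities, $q_p=0$ and (\ref{gap}) always holds. With sample correlations, let $64$ divide $n$. The eight expected cell counts of $(U,V,S)$ are then integers, and they form the most probable of at most $(n+1)^8$ possible tables. So the empirical and true laws coincide with probability at least $(n+1)^{-8}$, which exceeds $2e^{-\sqrt n/5}$ for large $n$. On this event $q_p=0$. Hence (\ref{gap}) holds with posterior probability one, even if $(\bgm,R^*)$ is updated with its sampling law as the prior, and even if $\nu_{\bfx}$ is replaced by the empirical law of the design.
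\end{remark}

\subsection{Proof of Result \ref{res:rank}}

\begin{proof}
We use Theorem 5.39 of \citet{V}. It states that an $m\times r$ matrix with independent, isotropic, sub-Gaussian rows has least singular value at least $\sqrt m-C_2\sqrt r-s$, with probability at least $1-2e^{-c_2s^2}$. The constants $C_2,c_2>0$ depend only on the sub-Gaussian norm of the rows.

Let the $r$ columns of $T$ be an orthonormal basis of the given subspace. The rows of $G=R^*T$ are independent and isotropic, and their sub-Gaussian norm is bounded in terms of $\psi$. For small $c_1$, the least singular value of $G$ is thus at least $\sqrt m/2$ with the stated probability. On this event put $\bta^*=G(G'G)^{-1}T'\bbta_0$. Then $\|\bta^*\|\le2K/\sqrt m$. Since $\mathrm{diag}(\bgm)\bfx=TT'\mathrm{diag}(\bgm)\bfx$ almost everywhere,
\[
\bta^{*\prime}\Rg\bfx=\bta^{*\prime}GT'\mathrm{diag}(\bgm)\bfx=\bbta_0'\,\mathrm{diag}(\bgm)\bfx=\bfx'\bbta_0 .
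\]
So (\ref{approx}) holds with $\eta=2K/(\sigma\sqrt{nm})$.
\end{proof}

\end{document}
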